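# Failure of Global Convergence of Proximal Newton and Gradient Methods for a Strongly Polyconvex Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak limits of Proximal Newton iterates in Hilbert space are known to be stationary if the objective is convex up to a compact perturbation. We show that this fails for polyconvex energies. We construct a real analytic, strongly polyconvex integrand $W$ with bounded Hessian and consider $\int W(\nabla u)+|u|^p$ for mean-free maps from a planar octagon to $\mathbb R^6$, with natural boundary conditions. From an open set of starting points, every iteration with sufficient decrease whose steps are bounded by a fixed power of the gradient norm converges weakly, but not strongly, to a non-stationary point. The large even exponent $p$ depends on that power, and the open set also depends on the constants of the iteration. With linear finite elements on quasi-uniform meshes, the discrete stationary points reached from this set tend to the same non-solution. The corresponding Kelvin–Voigt dynamics, started at rest, forms ever finer microstructure.

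## 1 Introduction

This work concerns the global convergence theory of the Proximal Newton methods which Pötzl, Schiela and Jaap developed in [13, 14] for problems
$$\min_{u\in X}F(u):=f(u)+g(u)\tag{1.1}$$
on a Hilbert space $X$, where $f'$ is Lipschitz continuous and $g$ is, for instance, convex. They show that accumulation points in norm are stationary. Bounded iterates, however, need only have weak accumulation points. For these, [14, Section 4.4] assumes a splitting $f=\hat f+\check f\circ S$ with $S$ compact and $\hat f+g$ convex.

This leaves out energies which are non-convex in the gradient. The standard substitute for convexity there is Ball's polyconvexity [4]. It yields weak lower semi-continuity and the existence of minimizers, so one may hope that it also makes the algorithm converge.

Other general results do not decide the question. The regularized Newton method in [2] drives the residual to zero, and convergence of its iterates in the non-convex case is obtained under a Polyak–Łojasiewicz inequality. Arguments of Kurdyka–Łojasiewicz type [1, 3, 7] start from an accumulation point in norm.

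On the negative side, convex integration produces highly oscillatory stationary points of strongly quasiconvex and strongly polyconvex functionals [12, 16]. It also produces weak solutions of the $L^2$-gradient flow whose weak limit is not a solution [18]. These sequences are selected among many solutions, so they do not tell us what a descent method does from a given starting point.

The closest dynamical results concern viscoelasticity with a double-well energy and a lower order term that favors oscillation. In one dimension, a model with a nonlocal stress generates microstructure [5], while the local dynamics prevents it [5, 9]. For the existence theory in several dimensions we refer to [8].

Our contribution is a negative answer. We construct a real analytic, strongly polyconvex $W$ such that, for
$$f(u)=\int_\Omega W(\nabla u)\,dx,\qquad g(u)=\int_\Omega|u|^p\,dx\tag{1.2}$$
with large even $p$, all descent sequences (Definition 1.1) starting in a certain open ball converge weakly to a non-stationary point (Theorem 4.5). The failure is therefore stable under perturbations of the starting point and under inexact computation of steps. It carries over to finite elements (Theorem 5.1) and to viscoelastic dynamics (Corollary 5.2). We know of no earlier example of this behavior for a strongly polyconvex energy.

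The example uses natural boundary conditions and six components, and $W$ is not frame-indifferent. The idea of using three resonant plane waves is due to Šverák [15]. To our recollection, so is the observation that they generate a torus without rank-one connections. We also use ideas from the div-curl lemma of Murat and Tartar and from Gehring's lemma [11].

We now fix the setting. Let $\xi_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ with indices modulo 3, so that $\xi_1+\xi_2+\xi_3=0$. Let $\xi_j^\perp$ be the counterclockwise rotation of $\xi_j$ by $\pi/2$, and put $\partial_j=\xi_j\cdot\nabla$ and $\partial_j^\perp=\xi_j^\perp\cdot\nabla$. The domain $\Omega\subset\mathbb R^2$ is an open regular octagon centered at the origin with no side parallel to any $\xi_j^\perp$.

We identify $\mathbb R^6$ with $\mathbb C^3$. A matrix $P\in\mathbb R^{6\times2}$ then has rows $P_1,P_2,P_3\in\mathbb C^2$, and $P:Z$ denotes the real scalar product. Writing $\|\cdot\|$ for the $L^2(\Omega)$-norm, we set
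$$X=\Big\{u\in H^1(\Omega;\mathbb R^6):\int_\Omega u\,dx=0\Big\},\qquad\|u\|_X=\|\nabla u\|.$$
A function is *polyconvex* if it is a convex, possibly extended-valued, function of the entries and the $2\times2$ minors of $P$. We call $W$ *strongly polyconvex* if $W-c|\cdot|^2$ is polyconvex for some $c>0$.

For $h>0$, let $X_h\subset X$ be the continuous piecewise affine functions on a triangulation of mesh size $h$, taken from a fixed shape regular, quasi-uniform family. We put $X_0=X$. For the value of $h\ge0$ under consideration, we write $\chi(u)=\|F'(u)\|_{X_h^*}$.

**Definition 1.1.** Let $a,b>0$ and $\sigma\in\,]0,1]$. A sequence $(u_k)\subset X_h$ is an *$(a,b,\sigma)$-descent sequence in $X_h$* if there are numbers $e_k\ge0$ with $e_0=0$ such that $\delta_k:=(\chi(u_k)^2+e_k)^{1/2}$ satisfies
$$F(u_{k+1})+e_{k+1}\le F(u_k)+e_k-a\delta_k^2,\qquad\|u_{k+1}-u_k\|_X\le b\delta_k^\sigma.\tag{1.3}$$

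For monotone methods one takes $e_k=0$. In Section 5, $e_k$ will be a kinetic energy. Throughout, $c$ and $C$ denote positive constants which do not depend on $h$, on $k$, on the functions involved, or on the parameters $\nu,\theta$ introduced below.

The paper is organized as follows. Section 2 studies a family of oscillating states. In Section 3 we construct an integrand for which these states form a stable valley of infinite length. Section 4 shows that descent sequences stay in this valley while $g$ drives them to infinite frequency. Section 5 treats finite elements and continuous time, and Section 6 concludes.

## 2 Oscillating States and their Properties

### 2.1 Definition and a Cone of Secants

We use the coordinates $z_j=P_j\cdot\xi_j$ and $y_j=P_j\cdot\xi_j^\perp$, in which $|P|^2=|z|^2+|y|^2$. For $\theta\in\mathbb R^2$ let $T_\theta P=(e^{i\xi_j\cdot\theta}P_j)_j$ and $A_\theta=T_\theta(\xi_1,\xi_2,\xi_3)$. The maps $T_\theta$ are isometries, and the matrices $A_\theta$ form the torus
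$$K=\{y=0,\ |z_1|=|z_2|=|z_3|=1,\ z_1z_2z_3=1\}.$$
Writing $z_j=-\alpha_j+i\beta_j$, we define
$$\mathcal T=\Big\{y=0,\ \alpha=0,\ \sum_l\beta_l=0\Big\},$$
$$\mathcal C=\Big\{y=0,\ \ 0\le\alpha_j\le\tfrac23\sum_l\alpha_l\text{ for all }j,\ \ \Big|\sum_l\beta_l\Big|\le\sum_l\alpha_l\Big\}.$$
Then $T_\theta\mathcal T$ is the tangent space of $K$ at $A_\theta$, and $\mathcal C\supset\mathcal T$ is a closed convex cone. The distances
$$n_\theta(Z)=\operatorname{dist}(Z,T_\theta\mathcal T),\qquad d_\theta(Z)=\operatorname{dist}(Z,T_\theta\mathcal C)$$
satisfy $|y(Z)|\le d_\theta(Z)\le n_\theta(Z)$. Finally, let $Q(Z)=\sum_{j\ne l}(6\alpha_j\alpha_l-\beta_j\beta_l)$, where the sum runs over ordered pairs.

**Lemma 2.1.** *The following assertions hold.*

*a) $\operatorname{conv}K-A_\theta\subset T_\theta\mathcal C$ for all $\theta$.*

*b) $Q(Z)\ge\frac12|Z|^2-Cd_0(Z)^2$ for all $Z$.*

*c) $|A-A'|\le C|(A-A')t|$ for all $A,A'\in K$ and all unit vectors $t\in\mathbb R^2$.*

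*Proof.* For a) it suffices to show $K-A_0\subset\mathcal C$. An element of $K-A_0$ satisfies $|1+z_j|=1$, hence $\alpha_j=|z_j|^2/2$. It also satisfies $\bar z_1=z_2+(1+z_2)z_3$. Taking moduli gives $\alpha_1\le2(\alpha_2+\alpha_3)$, and likewise for the other indices. Taking imaginary parts gives $|\sum_l\beta_l|\le|z_2z_3|\le\alpha_2+\alpha_3$.

For $Z\in\mathcal C$ and $s=\sum_l\alpha_l$ we have $|\alpha|^2\le\frac23s^2$. Therefore
$$Q(Z)=6(s^2-|\alpha|^2)-\Big(\sum_l\beta_l\Big)^2+|\beta|^2\ge s^2+|\beta|^2\ge|Z|^2.$$
Assertion b) follows by projecting onto $\mathcal C$ and using Young's inequality.

If $Z\in\mathcal C$ and $Zt=0$, then at least two of the $z_j$ vanish. Thus $Q(Z)=0$ and $Z=0$. By compactness, $|Z|\le C|Zt|$ on $\mathcal C$, and c) follows from a). ∎

For $(\nu,\theta)\in\mathbb R\times\mathbb R^2$ we put $\vartheta(x)=\nu x+\theta$ and define $U_{\nu,\theta}\in X$ by $\nabla U_{\nu,\theta}(x)=A_{\vartheta(x)}$. For $\nu\neq0$ its components are
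$$(U_{\nu,\theta})_j=\frac{e^{i\xi_j\cdot\theta}}{i\nu}\big(e^{i\nu\xi_j\cdot x}-m_j(\nu)\big),\qquad m_j(\nu)=\frac1{|\Omega|}\int_\Omega e^{i\nu\xi_j\cdot x}\,dx.$$
We denote the set of these states by $\mathcal M$. Each of them satisfies $\|U_{\nu,\theta}\|_X^2=3|\Omega|$.

**Lemma 2.2.** *We have*
$$\|U_{\nu,\theta}-U_{\nu',\theta'}\|_X\ge c\min\{|\nu-\nu'|,1\}.\tag{2.1}$$
*For $\nu\ge1$, the function $\Gamma=\nu^2|U_{\nu,\theta}|^2$ satisfies $|\Gamma-3|+|\partial_\nu\Gamma|\le C\nu^{-2}$ on $\Omega$.*

*Proof.* No side of $\Omega$ is parallel to $\xi_j^\perp$. The length of the chord $\Omega\cap\{\xi_j\cdot x=s\}$ is therefore a continuous, piecewise affine, compactly supported function of $s$. Two integrations by parts give $|m_j(\nu)|+|m_j'(\nu)|\le C\nu^{-2}$. Since $\Gamma=\sum_j|1-m_j(\nu)e^{-i\nu\xi_j\cdot x}|^2$, the second assertion follows.

The square of the left-hand side of (2.1) is at least $2|\Omega|(1-|m_1(t)|)$ with $t=\nu-\nu'$. Taylor expansion gives $1-|m_1(t)|\ge ct^2$ near zero. Moreover, $|m_1(t)|<1$ for $t\neq0$ and $m_1(t)\to0$ at infinity. This proves (2.1). ∎

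By (2.1) and periodicity in $\theta$, every $u$ within a fixed small distance of $\mathcal M$ has a nearest point in $\mathcal M$. For each such $u$ we fix one and write
$$u=U_{\nu,\theta}+\phi,\qquad\|\phi\|_X=\operatorname{dist}(u,\mathcal M).\tag{2.2}$$
The remainder $\phi$ is then *normal at $U_{\nu,\theta}$*, that is, $X$-orthogonal to the derivatives of $U_{\nu,\theta}$ with respect to $\nu$ and $\theta$.

### 2.2 Rigidity Estimates

The first estimate is an inequality of Korn type for the cone. It requires no boundary values.

**Lemma 2.3.** *For $\nu\ge1$, $\theta\in\mathbb R^2$ and $\phi\in H^1(\Omega;\mathbb R^6)$,*
$$\|\nabla\phi\|\le C\big(\|d_\vartheta(\nabla\phi)\|+\nu\|\phi\|\big).$$

*Proof.* We first claim that for real $v,w\in H^1(\Omega)$, $j\ne l$ and $\tau>0$,
$$\Big|\int_\Omega\partial_jv\,\partial_lw\Big|\le\tau\big(\|\nabla v\|^2+\|\nabla w\|^2\big)+C_\tau\big(\|\partial_j^\perp v\|^2+\|\partial_l^\perp w\|^2+\|v\|^2+\|w\|^2\big).\tag{2.3}$$
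The expression $\det(\nabla v,\nabla w)$ differs from $\det(\xi_j,\xi_l)\,\partial_jv\,\partial_lw$ by terms containing $\partial_j^\perp v$ or $\partial_l^\perp w$. It therefore suffices to bound $\int_\Omega\zeta\det(\nabla v,\nabla w)$ for each member $\zeta$ of a fixed, sufficiently fine smooth partition of unity on $\overline\Omega$.

The lines through a vertex which miss $\Omega$ fill an angle of $45^\circ$, whereas the lines spanned by the $\xi_j^\perp$ are $60^\circ$ apart. Hence, near each boundary point, $\Omega$ is a Lipschitz epigraph in one of the directions $\pm\xi_j^\perp,\pm\xi_l^\perp$. Exchanging the roles of $v$ and $w$ if necessary, we may assume that $\Omega=\{(s,t):t>G(s)\}$ near $\operatorname{supp}\zeta$, with $\partial_t=\pm\partial_j^\perp$.

Put $v_0=\zeta v$ and, for $R\ge1$,
$$v_R(s,t)=v_0\big(s,G(s)+R(t-G(s))\big),$$
extended by zero. The chain rule gives
$$\|\nabla v_R\|\le R^{-1/2}\|\nabla v_0\|+CR^{1/2}\|\partial_j^\perp v_0\|.$$
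Since $v_0-v_R\in H_0^1(\Omega)$, the integral of $\det(\nabla(v_0-v_R),\nabla w)$ vanishes. Thus
$$\int_\Omega\zeta\det(\nabla v,\nabla w)=\int_\Omega\det(\nabla v_R,\nabla w)-\int_\Omega v\det(\nabla\zeta,\nabla w).$$
For interior patches the same identity holds with $v_R=0$. Choosing $R$ large and using Young's inequality proves (2.3).

We apply (2.3) to the real and imaginary parts of the $\phi_j$ and use $|y|\le d_0$. This gives
$$\int_\Omega Q(\nabla\phi)\le\tfrac14\|\nabla\phi\|^2+C\|d_0(\nabla\phi)\|^2+C\|\phi\|^2.$$
By Lemma 2.1 b), we obtain $\|\nabla\phi\|\le C(\|d_0(\nabla\phi)\|+\|\phi\|)$. Finally we apply this inequality to $(e^{-i\xi_j\cdot\vartheta}\phi_j)_j$, whose gradient differs from $T_{-\vartheta}\nabla\phi$ by at most $\nu|\phi|$. ∎

A perturbation which is small in $X$ may have large gradients on a small set, where Taylor expansion of $W$ gives no information. The next estimate controls this part.

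**Lemma 2.4.** *There are $\varepsilon\in\,]0,1]$ and $C_*>0$ such that $\Phi(t):=t^2\min\{t,1\}^\varepsilon$ satisfies*
$$\int_\Omega\Phi(|\nabla\phi|)\le C_*\int_\Omega\Phi\big(d_\vartheta(\nabla\phi)\big)+2(\nu\|\phi\|_X)^\varepsilon\|\phi\|_X^2$$
*for all $\nu\ge1$, $\theta\in\mathbb R^2$ and $\phi\in X$.*

*Proof.* Write $Z=\nabla\phi$, $d=d_\vartheta(Z)$ and $t_0=\nu\|Z\|$. We may assume $0<t_0<1$. For $x\in\Omega$ let $\Omega_r=\Omega\cap B_r(x)$.

Let $r\le1/\nu$. We apply Lemma 2.3 to $\zeta(\phi-\bar\phi)$, where $\zeta$ is a cutoff between $B_r(x)$ and $B_{2r}(x)$, and $\bar\phi$ is the mean over $\Omega_{2r}$. The set $\Omega_{2r}$ is convex with area at least $cr^2$. Hence the Sobolev–Poincaré inequality $\|\phi-\bar\phi\|_{L^2(\Omega_{2r})}\le C\|Z\|_{L^1(\Omega_{2r})}$ holds with a uniform constant, and we obtain
$$\int_{\Omega_r}|Z|^2\le C\int_{\Omega_{2r}}d^2+Cr^{-2}\Big(\int_{\Omega_{2r}}|Z|\Big)^2.\tag{2.4}$$

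Now let $t\ge t_0$, and let $x$ be a Lebesgue point of $|Z|^2$ with $|Z(x)|>t$. The quantity $r^{-2}\int_{\Omega_r}|Z|^2$ exceeds $t^2$ for small $r$ and is at most $t^2$ for $r\ge1/\nu$. So there is a radius $r\le1/\nu$ at which it equals $t^2$ and beyond which it is at most $t^2$. For this radius, $\int_{\Omega_{2r}}|Z|\le Cr^2t$, and (2.4) yields
$$t^2r^2\le C\int_{\Omega_{2r}}(d^2+t|Z|).$$
For a small constant $c\in\,]0,1[$, the contribution of $\{d\le ct\}$ to the first term and that of $\{|Z|\le ct\}$ to the second can be absorbed on the left.

By Vitali's lemma we select disjoint balls $B_{2r}(x)$ whose fivefold enlargements cover almost all of $\{|Z|>t\}$. Since $\int_{\Omega_{10r}}|Z|^2\le100t^2r^2$, summation gives
$$\int_{\{|Z|>t\}}|Z|^2\le C\int_{\{d>ct\}}d^2+Ct\int_{\{|Z|>ct\}}|Z|.$$
We multiply by $\varepsilon t^{\varepsilon-1}$ and integrate over $t_0<t<1$. By Fubini's theorem,
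$$\int_\Omega\Phi(|Z|)-t_0^\varepsilon\|Z\|^2\le\frac Cc\int_\Omega\Phi(d)+\frac{C\varepsilon}{c^2}\int_\Omega\Phi(|Z|),$$
with $c$ and $C$ independent of $\varepsilon$. It remains to choose $\varepsilon\le c^2/(2C)$. ∎

The last estimate is linear. It shows that a perturbation whose gradient is pointwise almost tangent to $K$ is almost tangent to $\mathcal M$.

**Lemma 2.5.** *If $\nu\ge1$ and $\phi\in X$ is normal at $U_{\nu,\theta}$, then $\|\phi\|_X\le C\nu\|n_\vartheta(\nabla\phi)\|$.*

*Proof.* We use Nečas' inequality
$$\inf_{s\in\mathbb R}\|v-s\|_{H^{-m}(\Omega)}\le C\|\nabla v\|_{H^{-m-1}(\Omega)},\qquad v\in H^{-m}(\Omega),\quad m=0,1.\tag{2.5}$$
It is dual to Bogovskiĭ's theorem that the divergence, as a map from $H_0^{m+1}$ to the mean-free functions in $H_0^m$, has a bounded right inverse, cf. [10, Section III.3].

Pointwise projection onto $T_\vartheta\mathcal T$ gives
$$\nabla\phi_j=i(\xi_j\cdot w)e^{i\xi_j\cdot\vartheta}\xi_j+N_j$$
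with $w\in L^2(\Omega;\mathbb R^2)$ and $|N|=n_\vartheta(\nabla\phi)$. Since mixed derivatives commute,
$$ie^{i\xi_j\cdot\vartheta}\,\partial_j^\perp(\xi_j\cdot w)=\partial_j(N_j\cdot\xi_j^\perp)-\partial_j^\perp(N_j\cdot\xi_j).$$
Multiplication by $e^{-i\xi_j\cdot\vartheta}$ has norm at most $C\nu$ on $H^{-1}$. Consequently $\|\xi_j\cdot(\nabla w)\xi_j^\perp\|_{H^{-1}}\le C\nu\|N\|$ for all $j$.

A $2\times2$ matrix $B$ with $\xi_j\cdot B\xi_j^\perp=0$ for all $j$ has three pairwise independent eigenvectors, so it is a multiple of the identity. It follows that $\nabla w=\tau I+B$ with $\tau=\frac12\operatorname{div}w$ and $\|B\|_{H^{-1}}\le C\nu\|N\|$. The rows of $\nabla w$ are curl-free, which gives $\|\nabla\tau\|_{H^{-2}}\le C\nu\|N\|$.

We apply (2.5) first to $\tau$, obtaining a constant $\nu'$, and then to $w-\nu'x$. This provides $\theta'\in\mathbb R^2$ with $\|w-\nu'x-\theta'\|\le C\nu\|N\|$. The derivative $V$ of $U_{\nu,\theta}$ in the direction $(\nu',\theta')$ thus satisfies $\|\phi-V\|_X\le C\nu\|N\|$. Since $\phi$ is orthogonal to $V$, the assertion follows. ∎

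## 3 The Integrand and Local Stability Properties

We now construct an integrand which is critical on $K$ and grows quickly away from $\operatorname{conv}K$.

**Proposition 3.1.** *There are a real analytic $W:\mathbb R^{6\times2}\to\mathbb R$ and constants $c_1,C_1>0$ with the following properties.*

*a) $W$ is strongly polyconvex, $D^2W$ is bounded, and $W(P)\ge c|P|^2-C$.*

*b) $W=0$ and $DW=0$ on $K$, whereas $W(0)<0$ and $DW(0)\ne0$.*

*c) For all $\theta$ and $Z$,*
$$DW(A_\theta+Z):Z\ge c_1n_\theta(Z)^2+\Phi(|Z|)+C_1\big[C_*\Phi(d_\theta(Z))-\Phi(|Z|)\big].\tag{3.1}$$

*Proof. Step 1: a polyconvex function with a well at $K$.* The real and imaginary parts of
$$M_j(P):=\tfrac2{\sqrt3}\det(P_{j+1},P_{j+2})=z_{j+1}z_{j+2}+y_{j+1}y_{j+2}+\tfrac1{\sqrt3}(y_{j+1}z_{j+2}-z_{j+1}y_{j+2})$$
are linear combinations of minors. For $0\le s<1$ and $\mu=s(1-s)/8$, consider the quartic polynomial
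$$\pi_s(P)=\sum_j\Big(|y_j|^2+|M_j(P)-(1+s)\bar z_j|^2\Big)+\mu(1+|P|^2)^2.$$
It is invariant under all $T_\theta$. Its derivative at $A_0$ in a direction $Z$ equals
$$\big(-2s(1-s)+16\mu\big)\sum_j\operatorname{Re}z_j(Z)=0.$$
Thus $K$ consists of critical points, and $\mathcal T\subset\ker D^2\pi_s(A_0)$.

For $s=0$ this Hessian is positive semidefinite. Its kernel is given by $y=0$ and $z_{j+1}+z_{j+2}=\bar z_j$ for all $j$, and these equations describe $\mathcal T$. By continuity we can fix $s>0$ such that $D^2\pi_s(A_0)$ is positive definite on $\mathcal T^\perp$. We set
$$W_0=\sqrt{\pi_s}-\sqrt{\pi_s(A_0)}.$$
Since $\mu(1+|P|^2)^2\le\pi_s(P)\le C(1+|P|^2)^2$, this function is analytic, grows quadratically and has a bounded Hessian. Moreover $W_0(0)=\sqrt\mu-\sqrt{3s^2+16\mu}<0$.

The Taylor remainder of $DW_0$ at $A_\theta$ is at most $C|Z|\min\{|Z|,1\}$. Hence there are $c_1>0$ and $C_1>2$ with
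$$DW_0(A_\theta+Z):Z\ge2c_1n_\theta(Z)^2-(C_1-2)\Phi(|Z|).\tag{3.2}$$

To check polyconvexity, write $\pi_s(P)=|\mathbf m(P)|^2+\mu(1+|P|^2)^2$, where the real vector $\mathbf m(P)$ is linear in the entries and minors. The Cauchy–Schwarz inequality gives
$$\sqrt{\pi_s(P)}=\max_{P'}\frac{\mathbf m(P')\cdot\mathbf m(P)+\mu(1+|P'|^2)(1+|P|^2)}{\sqrt{\pi_s(P')}}.$$
The coefficient of $|P|^2$ is at least some $2c_0>0$, uniformly in $P'$. So $W_0-2c_0|\cdot|^2$ is a supremum of polyconvex functions and is itself polyconvex.

*Step 2: a convex penalty.* For $\eta>0$, let $\Psi$ be the convolution of $(\operatorname{dist}(\cdot,\operatorname{conv}K)-2\eta)_+^2$ with an even, nonnegative mollifier of radius $\eta$. The function $\Psi$ is smooth and convex with bounded Hessian. It vanishes near $\operatorname{conv}K$, which contains $0$. Convexity, Jensen's inequality and Lemma 2.1 a) give
$$\begin{aligned}D\Psi(A_\theta+Z):Z&\ge\Psi(A_\theta+Z)\ge(d_\theta(Z)-2\eta)_+^2\\&\ge\tfrac14\big[\Phi(d_\theta(Z))-(4\eta)^\varepsilon n_\theta(Z)^2\big].\end{aligned}\tag{3.3}$$
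For the last step, distinguish the cases $d_\theta\ge4\eta$ and $d_\theta<4\eta$. We fix $\eta$ with $C_1C_*(4\eta)^\varepsilon\le c_1$.

*Step 3: analyticity.* The polynomial
$$\varpi=|y|^2+\sum_j(|z_j|^2-1)^2+|z_1z_2z_3-1|^2$$
vanishes exactly on $K$. Thus $\psi=4C_1C_*\Psi/\varpi^2$, extended by zero, is smooth. By Whitney's approximation theorem [17], there is a real analytic $\tilde\psi$ such that $\tilde\psi-\psi$ and its derivatives up to order three are bounded by any prescribed positive continuous function. We define
$$W=W_0+\varpi^2\tilde\psi=W_0+4C_1C_*\Psi+R,\qquad R=\varpi^2(\tilde\psi-\psi).$$
Then $R$, $DR$ and $D^2R$ vanish on $K$, and $R$ can be made arbitrarily small in the uniform $C^3$-norm. Adding a small multiple of $e^{-|P|^2}\operatorname{Re}z_1$ to $\tilde\psi$ if necessary, we also achieve $DW(0)\ne0$.

For $R$ small enough, $R+c_0|\cdot|^2$ is convex, $W(0)<0$, and $|DR(A_\theta+Z):Z|\le\Phi(|Z|)$. This proves a) and b). Together with (3.2) and (3.3), it also proves c). ∎

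From now on, $F=f+g$ is given by (1.2) with this $W$ and an even $p\ge8$. The derivative $f'$ has a global Lipschitz constant $L$. The function $g$ is convex, and $g'$ is Lipschitz on bounded sets because $X$ embeds into $L^p$. Thus $f$ and $g$ satisfy the standing assumptions of [14]. Furthermore, $F$ is coercive and weakly lower semi-continuous [6, Chapter 8], so it has minimizers.

Both $f$ and $f'$ vanish on $\mathcal M$. For $u$ as in (2.2) we therefore have
$$f(u)\le\tfrac L2\|\phi\|_X^2,\qquad\|f'(u)\|_{X^*}\le L\|\phi\|_X.\tag{3.4}$$
We put $\ell=1+3/\varepsilon\ge4$ and define the tube
$$\mathcal N=\{u:\ \text{the decomposition (2.2) satisfies }\nu\ge\nu_0\text{ and }\|\phi\|_X\le\nu^{-\ell}\}.$$
Within this tube there are also lower bounds, which deteriorate only polynomially in $\nu$.

**Proposition 3.2.** *If $\nu_0$ is sufficiently large, then all $u\in\mathcal N$ satisfy*
$$f'(u)\phi\ge c\nu^{-2}\|\phi\|_X^2,\qquad f(u)\ge c\nu^{-2}\|\phi\|_X^2+c\|\operatorname{dist}(\nabla u,K)\|^2.\tag{3.5}$$

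*Proof.* Let $Z=\nabla\phi$ and $n=n_\vartheta(Z)$. We integrate (3.1) and use Lemma 2.4 with $(\nu\|\phi\|_X)^\varepsilon\le\nu^{-3}$. This gives
$$f'(u)\phi\ge c_1\|n\|^2+\int_\Omega\Phi(|Z|)-2C_1\nu^{-3}\|\phi\|_X^2.$$
By Lemma 2.5, the subtracted term is at most $C\nu^{-1}\|n\|^2$. For large $\nu$ we conclude
$$f'(u)\phi\ge J:=\frac{c_1}2\|n\|^2+\int_\Omega\Phi(|Z|)\ge c\nu^{-2}\|\phi\|_X^2.$$

The same argument applies to $t\phi$ for $0<t\le1$. Since $\Phi(ts)\ge t^3\Phi(s)$, it gives $f'(U_{\nu,\theta}+t\phi)\phi\ge t^2J$. Integration in $t$ yields $f(u)\ge J/3$.

Finally, $K$ is a smooth compact manifold, so $\operatorname{dist}(A_\theta+Z,K)\le n_\theta(Z)+C|Z|\min\{|Z|,1\}$. Hence $\|\operatorname{dist}(\nabla u,K)\|^2\le CJ$. ∎

*Remark.* Since $F(0)<0$, the valley does not contain the minimizers. The barrier provided by (3.5) shrinks to zero as $\nu\to\infty$. Monotonicity of $F$ alone is thus not enough to keep the iterates in $\mathcal N$, and we have to show that their energy decays faster than the barrier.

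## 4 Global Behavior of Descent Sequences

### 4.1 Inexact Proximal Newton Steps

The method in [14] sets $u_{k+1}=u_k+\Delta s_k$, where $\Delta s_k$ approximately minimizes
$$\lambda_k(v)=f'(u_k)v+\tfrac12H_k(v,v)+\tfrac{\omega_k}2\|v\|_X^2+g(u_k+v)-g(u_k).$$
For differentiable $g$, its sufficient decrease criterion and its subgradient inexactness criterion imply
$$F(u_{k+1})-F(u_k)\le\gamma\lambda_k(\Delta s_k),\qquad\lambda_k(\Delta s_k)\le-\frac{\chi(u_k)^2}{2\tilde\omega_{\max}},\tag{4.1}$$
with fixed $\gamma\in\,]0,1[$ and $\tilde\omega_{\max}>0$. If $\chi(u_k)=0$, we take $\Delta s_k=0$.

**Proposition 4.1.** *Let $(u_k)\subset X_h$ satisfy (4.1). Suppose that, for some $\kappa>0$ and $\sigma\in\,]0,1]$,*
$$H_k(v,v)+\omega_k\|v\|_X^2\ge\kappa\,\chi(u_k)^{1-\sigma}\|v\|_X^2\qquad\text{for all }k\text{ and all }v\in X_h.\tag{4.2}$$
*Then $(u_k)$ is an $(a,b,\sigma)$-descent sequence with $a=\gamma/(2\tilde\omega_{\max})$ and $b=2/\kappa$.*

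*Proof.* With $e_k=0$, the first inequality in (1.3) follows from (4.1). Convexity of $g$ gives
$$0\ge\lambda_k(\Delta s_k)\ge-\chi(u_k)\|\Delta s_k\|_X+\tfrac\kappa2\chi(u_k)^{1-\sigma}\|\Delta s_k\|_X^2,$$
which is the second one. ∎

*Remark.* For $\sigma=1$, condition (4.2) says that the subproblems are uniformly convex. For $\sigma<1$, the regularization may vanish like a power of the residual. The forms $H_k$ and the forcing terms are otherwise arbitrary.

The hypotheses can be met on the bounded set $\{F\le1\}$. For instance, if $\|H_k\|\le M$ and $\omega_k=L+M+1$, exact steps satisfy (4.1) once $\tilde\omega_{\max}$ is large. This includes $H_k=0$ and the second variation of $f$. By the descent lemma, the gradient method with a small constant step size also satisfies (1.3) there, with $\sigma=1$.

### 4.2 Gradient Estimates in the Tube

From here on, constants may depend on $p$ and on the family of meshes. We treat all $h\ge0$ at once.

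**Lemma 4.2.** *If $\nu_0$ is sufficiently large, then all $u\in\mathcal N\cap X_h$ satisfy*
$$c\nu^{-p}\le g(u)\le C\nu^{-p},\qquad\|g'(u)\|_{X^*}\le C\nu^{1-p},\tag{4.3}$$
$$F(u)\le C\nu^4\chi(u)^2+C\nu^{-p}\qquad\text{if }h^2\le\nu^{-p-6},\tag{4.4}$$
$$\chi(u)\ge c\nu^{-p-1}\qquad\text{if }h\le\nu^{-p}.\tag{4.5}$$

*Proof.* Let $U=U_{\nu,\theta}$ and $V=\partial_\nu U$. By Lemma 2.2 and $\|\phi\|_{L^p}\le C\nu^{-4}$, the $L^p$-norms of $u$ and $U$ are both comparable to $1/\nu$. Hölder's inequality gives (4.3) and
$$\|g'(u)-g'(U)\|_{X^*}\le C\nu^{2-p}\|\phi\|_X.$$
Lemma 2.2 also gives
$$g'(U)V=\partial_\nu\Big(\nu^{-p}\int_\Omega\Gamma^{p/2}\Big)\le-c\nu^{-p-1}.$$

Let $\Pi$ be the orthogonal projection of $X$ onto $X_h$. The second derivatives of $U$ and $V$ are bounded by $C\nu$, so the interpolation error estimate gives
$$\|U-\Pi U\|_X+\|V-\Pi V\|_X\le Ch\nu.$$
Since $\phi-\Pi\phi=\Pi U-U$, we can write
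$$f'(u)\phi=F'(u)\Pi\phi-g'(u)\Pi\phi+f'(u)(\Pi U-U).$$
With (3.4), (3.5) and (4.3), this yields
$$\|\phi\|_X\le C\nu^2\big(\chi(u)+\nu^{1-p}+h\nu\big).\tag{4.6}$$
Inserting (4.6) into (3.4) and adding (4.3) proves (4.4).

For (4.5) we may assume $\chi(u)\le\nu^{-p-1}$. Then (4.6) gives $\|\phi\|_X\le C\nu^{3-p}$, and hence $\|F'(u)\|_{X^*}\le C\nu^{3-p}$. The field $\nabla V$ is bounded and tangent to $K$ at $A_\vartheta$, so $D^2W(A_\vartheta)\nabla V=0$. Therefore
$$|f'(u)V|=\Big|\int_\Omega\big(DW(A_\vartheta+\nabla\phi)-D^2W(A_\vartheta)\nabla\phi\big):\nabla V\Big|\le C\|\phi\|_X^2.$$
Collecting these estimates, we obtain
$$\begin{aligned}F'(u)\Pi V&=g'(U)V+f'(u)V+(g'(u)-g'(U))V-F'(u)(V-\Pi V)\\&\le-c\nu^{-p-1}+C\nu^{6-2p}.\end{aligned}$$
Since $p\ge8$ and $\|\Pi V\|_X\le C$, estimate (4.5) follows for large $\nu$. ∎

On a fixed mesh, high frequencies cost energy.

**Lemma 4.3.** *If $\nu_0$ is sufficiently large and $h>0$, then all $u\in\mathcal N\cap X_h$ satisfy $f(u)\ge ch^2\nu^2$.*

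*Proof.* Let $P$ and $P'$ be the values of $\nabla u$ on two adjacent triangles. Then $(P-P')t=0$ for the unit tangent $t$ of the common edge. Applying Lemma 2.1 c) to nearest points in $K$, we find
$$|P-P'|\le C\big(\operatorname{dist}(P,K)+\operatorname{dist}(P',K)\big).$$
Summing over the edges, we see that the total variation of $\nabla u$ in $\Omega$ is at most $Ch^{-1}\|\operatorname{dist}(\nabla u,K)\|$.

On the other hand, fix $\zeta\in C_c^\infty(\Omega)$ with integral one. For large $\nu$,
$$\Big|\int_\Omega\partial_1u_1\;\partial_1\big(\zeta e^{-i\xi_1\cdot\vartheta}\big)\Big|\ge\nu-C\nu\|\phi\|_X\ge\frac\nu2,$$
where $u_1$ is the first complex component of $u$. The total variation is thus at least $c\nu$. The assertion follows from (3.5). ∎

### 4.3 Invariance of the Tube and Failure of Global Convergence

We fix $\nu_0$ as above. The exponent $p$ is assumed to be even with
$$p\ge9+\frac{8(\ell+1)}\sigma.\tag{4.7}$$
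We put $q=p-1$ and $\nu^{(h)}=h^{-2/(p+6)}$, with $\nu^{(0)}=\infty$. For a descent sequence we write $E_k=F(u_k)+e_k$, and $\nu_k,\phi_k$ denote the quantities in (2.2). Constants may now also depend on $a$, $b$ and $\sigma$.

**Lemma 4.4.** *Let $a,b>0$ and $\sigma\in\,]0,1]$, and assume (4.7). There are $h_0>0$ and an open ball $\mathcal O\subset\{F<1\}$ in $X$ with the following property. For $0\le h\le h_0$, every $(a,b,\sigma)$-descent sequence in $X_h$ with $u_0\in\mathcal O$ satisfies*
$$u_k\in\mathcal N\qquad\text{and}\qquad0<E_k\le\min\{\nu_k,\nu^{(h)}\}^{-q}\qquad\text{for all }k.\tag{4.8}$$

*Proof.* Let $\mathcal O$ be a small ball around $U_{\nu_*,0}$ with $\nu_*$ large. By (2.1), (4.3) and continuity of $F$, we can arrange that $\mathcal O\subset\mathcal N$ and that $F(u)\le C\nu_*^{-p}\le\nu^{-q}<1$ on $\mathcal O$. This gives (4.8) for $k=0$.

Whenever $u_k\in\mathcal N$, estimates (3.5) and (4.3) give
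$$c\nu_k^{-p}\le E_k\le E_0\le C\nu_*^{-p}.$$
Thus $E_k>0$ and $\nu_k\ge c\nu_*$. By the choice of $\nu_*$, we may therefore assume below that $\nu_k$ exceeds any fixed threshold.

Suppose that (4.8) holds for some $k$. We first show that
$$E_k\le\nu_k^{-q/4}.\tag{4.9}$$
This is clear if $\nu_k\le\nu^{(h)}$. Otherwise $h>0$, and Lemma 4.3 gives $\nu_k^2\le Ch^{-2}E_k\le C(\nu^{(h)})^7$. For small $h_0$ we obtain $\nu_k\le(\nu^{(h)})^4$, which proves (4.9).

By (3.5) and (4.9), we have $\|\phi_k\|_X\le C\nu_k^{1-q/8}$. Using (3.4), (4.3) and $e_k\le E_k$, we get the same bound for $\delta_k$. The step bound in (1.3) and condition (4.7) then imply
$$\|\phi_k\|_X+\|u_{k+1}-u_k\|_X\le C\nu_k^{-\ell-1}.$$
Consequently $u_{k+1}$ has a decomposition (2.2), and (2.1) yields
$$\|\phi_{k+1}\|_X+|\nu_{k+1}-\nu_k|\le C\nu_k^{-\ell-1}.$$
In particular $u_{k+1}\in\mathcal N$. Since $\ell\ge4$, we also have
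$$\nu_{k+1}^q\le(1+C\nu_k^{-6})\nu_k^q.\tag{4.10}$$

It remains to bound $E_{k+1}$. If $\nu_k\ge\nu^{(h)}$, the bound follows from $E_{k+1}\le E_k$. If $E_k\le\frac12\nu_k^{-q}$, it follows from $E_{k+1}\le E_k$ and (4.10).

In the remaining case (4.4) applies and gives
$$E_k\le C\nu_k^4\delta_k^2+C\nu_k^{-p}.\tag{4.11}$$
The last term is at most $E_k/2$, because $E_k>\frac12\nu_k^{1-p}$ and $\nu_k$ is large. Hence $\delta_k^2\ge c\nu_k^{-4}E_k$, and (1.3) gives $E_{k+1}\le(1-c\nu_k^{-4})E_k$. For large $\nu_k$ this outweighs the factor in (4.10). Therefore $\nu_{k+1}^qE_{k+1}\le\nu_k^qE_k\le1$. ∎

We can now prove the main result.

**Theorem 4.5.** *Let $F$ be given on $X$ by (1.2) with the real analytic, strongly polyconvex integrand of Proposition 3.1. Let $a,b>0$ and $\sigma\in\,]0,1]$, and let $p$ be even and satisfy (4.7). Then there is an open ball $\mathcal O\subset X$ such that every $(a,b,\sigma)$-descent sequence in $X$ with $u_0\in\mathcal O$ satisfies*
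$$\|F'(u_k)\|_{X^*}\to0,\qquad\|u_k\|_{L^p}\le Ck^{-1/(p+2)},\qquad\|u_k\|_X^2\to3|\Omega|,\qquad F(u_k)\to0.$$
*The sequence converges weakly to $0$ and has no accumulation point in norm. Its weak limit satisfies*
$$F'(0)\ne0\qquad\text{and}\qquad F(0)<\lim_{k\to\infty}F(u_k).$$
*In particular, this applies to the inexact Proximal Newton method under (4.1) and (4.2).*

*Proof.* We apply Lemma 4.4 with $h=0$. Since $E_k>0$, the first inequality in (1.3) shows that $\sum_k\delta_k^2<\infty$. Hence $F'(u_k)\to0$.

By (4.8) we have $\nu_k^4\le1/E_k$, and by (4.5) we have $\nu_k^{-p}\le C\delta_k^{p/(p+1)}$. For $h=0$, estimate (4.11) holds for every $k$, so
$$E_k\le C\delta_k^2/E_k+C\delta_k^{p/(p+1)}.$$
Since $E_k\le1$, it follows that $\delta_k\ge cE_k^{1+1/p}$, and thus
$$E_{k+1}\le E_k-cE_k^{2+2/p}.$$
By convexity of $t\mapsto t^{-1-2/p}$, the quantity $E_k^{-1-2/p}$ increases by at least a fixed amount in each step. Since $f(u_k)\ge0$, we conclude that
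$$\|u_k\|_{L^p}^p=g(u_k)\le F(u_k)\le E_k\le Ck^{-p/(p+2)}.$$

By (4.3), $\nu_k\to\infty$. Hence $\|\phi_k\|_X\to0$ and $\|u_k\|_X^2\to3|\Omega|$. The sequence is bounded in $X$ and tends to zero in $L^p$, so it converges weakly to zero. Its norms stay away from zero, so no subsequence converges in norm.

Finally, $F(0)=|\Omega|W(0)<0$. The function $v(x)=DW(0)x$ belongs to $X$ and satisfies $F'(0)v=|\Omega|\,|DW(0)|^2>0$. ∎

*Remark.* The step norms tend to zero. If $\omega_k$ is bounded, the stopping test of [14] is therefore passed after finitely many steps for every tolerance.

*Remark.* The limit $0$ violates the natural boundary condition. One can make it violate the differential equation as well. To this end, add $\varpi(P)^2e^{-|P|^2}B(x):P$ to the integrand, where $B$ is a small smooth matrix field with $\operatorname{div}B\not\equiv0$. For each $x$, this term has the properties required of $R$ in Proposition 3.1, so the subsequent proofs are unchanged.

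## 5 Transition to Finite Elements and to Continuous Time

On a fixed mesh, bounded sequences are precompact, and the iterates do approach discrete stationary points. The failure then appears under mesh refinement.

**Theorem 5.1.** *Under the assumptions of Theorem 4.5, let $\mathcal O$ and $h_0$ be as in Lemma 4.4. For $0<h\le h_0$, every $(a,b,\sigma)$-descent sequence in $X_h$ with $u_0\in\mathcal O$ is bounded. Each of its accumulation points $\bar u_h$ satisfies $F'(\bar u_h)v=0$ for all $v\in X_h$, and*
$$\|\bar u_h\|_{L^p}+\|F'(\bar u_h)\|_{X^*}+\Big|\|\bar u_h\|_X-\sqrt{3|\Omega|}\Big|\le Ch^{1/p}.$$
*As $h\to0$, these discrete solutions converge weakly, but not strongly, to the non-stationary point $0$.*

*Proof.* By Lemma 4.4, the sequence stays in the bounded set $\mathcal N$ and $E_k>0$. Hence $\chi(u_k)\to0$, and all accumulation points are discrete stationary points.

If $\nu_k\le h^{-1/p}$, then (4.5) gives $\chi(u_k)\ge ch^{1+1/p}$. Therefore $\nu_k>h^{-1/p}$ for all large $k$. For such $k$ we have $\|\phi_k\|_X\le\nu_k^{-\ell}\le h^{1/p}$. Together with (3.4) and (4.3), this gives the asserted estimate for $u_k$, and it passes to the accumulation points. ∎

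*Remark.* The ball $\mathcal O$ does not depend on $h$ and meets $X_h$ for all small $h$. The set of minimizers of $F$ is compact in $L^p$ and does not contain $0$. For small $h$, the computed solutions thus keep a fixed $L^p$-distance from every minimizer, although their exact residuals in $X^*$ tend to zero.

We finally turn to the dynamics
$$\varrho\ddot u+\mathcal R\dot u+F'(u)=0\ \text{ in }X^*,\qquad u(0)=u_0,\quad\varrho\dot u(0)=0.\tag{5.1}$$
Here $\varrho\ge0$, the map $\mathcal R$ is the Riesz isomorphism, and the inertial term acts through the $L^2$-product. For $\varrho=0$ this is the gradient flow in $X$. In general it is the traction-free Kelvin–Voigt system
$$\varrho u_{tt}-\operatorname{div}\big(\nabla u_t+DW(\nabla u)\big)+p|u|^{p-2}u=\Lambda(t),$$
where the spatially constant multiplier $\Lambda(t)$ keeps the mean value at zero.

We consider solutions with $u\in H^1_{\rm loc}([0,\infty[;X)$ and $\varrho\dot u\in H^1_{\rm loc}([0,\infty[;X^*)$. With $e(t)=\frac\varrho2\|\dot u(t)\|^2$, they satisfy
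$$F(u(t))+e(t)+\int_0^t\|\dot u\|_X^2=F(u_0).\tag{5.2}$$
Since $F'$ is Lipschitz on bounded sets, the contraction principle and (5.2) provide a unique global solution.

**Corollary 5.2.** *Let $F$ be as in Theorem 4.5 with $\sigma=1$, and let $\varrho\ge0$. For all $u_0$ in an open ball of $X$, the solution of (5.1) satisfies*
$$u(t)\rightharpoonup0\qquad\text{and}\qquad\|\operatorname{dist}(\nabla u(t),K)\|\to0\qquad\text{as }t\to\infty.$$
*The trajectory has no accumulation point in norm as $t\to\infty$, and its weak limit is not an equilibrium.*

*Proof.* Let $F(u_0)\le1$. By (5.2), the solution stays in a fixed ball, on which $F'$ has a Lipschitz constant $L'$. We put
$$\tau=\frac1{2L'},\qquad u_k=u(k\tau),\qquad e_k=e(k\tau),\qquad D_k=\int_{k\tau}^{(k+1)\tau}\|\dot u\|_X^2.$$
For $t$ in the $k$-th interval,
$$\|u(t)-u_k\|_X^2\le\tau D_k,\qquad|F(u(t))-F(u_k)|\le\chi(u_k)\sqrt{\tau D_k}+\tfrac14D_k.\tag{5.3}$$
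By (5.2), $D_k\le e_k+|F(u_{k+1})-F(u_k)|$. Hence (5.3) gives $D_k\le C\delta_k^2$.

For the converse, we integrate (5.1) against a bump function on the $k$-th interval with integral one, and integrate the inertial term by parts. With (5.3), this gives $\chi(u_k)^2\le CD_k$. By Poincaré's inequality, the interval contains a time $t$ with $e(t)\le CD_k$. Then (5.2) and (5.3) yield
$$e_k\le e(t)+|F(u(t))-F(u_k)|+D_k\le CD_k.$$

Thus $D_k$ and $\delta_k^2$ are comparable. By (5.2) and (5.3), $(u_k)$ is an $(a,b,1)$-descent sequence with $a$ and $b$ independent of $u_0$. Theorem 4.5 and (3.5) give the assertions at the times $k\tau$. They extend to all times by (5.3), since $D_k\to0$. ∎

## 6 Conclusion

The structural hypothesis in the weak convergence theory of [13, 14] cannot be replaced by strong polyconvexity, even for a real analytic integrand with bounded Hessian and a smooth convex $g$. For the functional constructed here, every iteration satisfying (1.3) fails from an open set of starting points. It follows a stable family of oscillating states to infinite frequency and converges weakly to a non-stationary point. Linear finite elements and Kelvin–Voigt dynamics inherit this behavior.

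Several cases remain open. The construction needs a free boundary so that the frequency can vary continuously, and we have not treated Dirichlet conditions. We also do not know whether the phenomenon occurs for frame-indifferent energies of maps from $\mathbb R^2$ to $\mathbb R^2$ or from $\mathbb R^3$ to $\mathbb R^3$. Finally, the results do not cover steps which violate the length bound in (1.3), as undamped Newton steps with nearly singular Hessians may do.
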